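# Dual Generators Without a Behavior Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Support constraints, KL penalties and best-of-$k$ sampling all improve on logged behavior by reweighting the behavior policy, which is unknown. Dual-generator GANs replace that policy with an adversarially trained mixture, but they have been justified only when the mixture equals the data distribution. We show that no such match is needed.

From $n$ state-action pairs and no assumption on the behavior policy, we learn one generator that is as good a reference as the behavior policy itself. For each of $M$ rewards and every density-ratio cap $C$, optimizing against it loses only $\tilde O(\sqrt{C\log M/n})$. If one of $M$ discriminators describes the data support, the optimized policy leaves that support with probability $\tilde O(C\log M/n)$. The action space can be arbitrarily large, and the value being matched cannot itself be estimated from the data.

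We determine the sample complexity as $M\to\infty$, including its constant. We also replace $\log M$ by a VC dimension and give a guarantee for offline RL with unknown dynamics.

## 1 Introduction

A common way to learn from suboptimal data is to keep its better part. In offline RL, one maximizes a critic while staying close to the behavior policy $\beta$. In language modeling, one draws several responses and keeps the best, or maximizes a reward under a KL penalty. These procedures are defined in terms of $\beta$, so their analyses usually assume that $\beta$ is known or belongs to a small model class. Neither assumption is plausible for data pooled from many people and controllers.

Vuong et al. [1] proposed a way to avoid estimating $\beta$ explicitly. Their method, DASCO, trains a policy and an auxiliary generator whose mixture must fool a discriminator. They show that if the mixture is constrained to equal the data distribution, the optimal policy is the better half of that distribution.

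With finite data the premise fails. Each state is typically seen once, so its action distribution cannot be recovered. A generator can even fool every available discriminator and have no better half to offer. Can discriminators replace a behavior model when the goal is to *improve* on the data?

We prove that they can. The constrained optimum is a concave function of the reference distribution. Its tangent at the learner's own generator therefore bounds the unknown optimum from above, and one logged action gives an unbiased estimate of that tangent. We use these tangents as discriminators. This yields the following results.

1. One generator matches the optimum attainable from $\beta$ for all rewards and regularizers in a finite class, and for all caps at once. It also matches the best-of-$k$ value of $\beta$ for every $k$ (Theorem 1).
2. For the cap and for best-of-$k$, only the VC dimension of the class matters (Theorem 2).
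3. Under Bellman completeness, state coverage and a realizable state ratio, ordinary fitted Q-iteration with this generator solves the support-constrained control problem (Theorem 3).
4. Guaranteeing value $v$ whenever $\beta$ allows value $v'$ takes exactly $(1+o(1))\ln M/\mathrm{kl}(v'/C\,\|\,v/C)$ samples (Theorem 4).
5. For binary discriminators, in-support optimization is learnable whenever an ordinary conditional GAN is (Theorem 5).

## 2 Related Work

Behavior regularization [2] and support constraints [3] are standard in offline RL. The optimal policy under a density-ratio cap is Taylor's quantilizer [4]. Its value is a conditional value at risk, and the dual formula we use for it is classical [5, 6]. Chen et al. [7] show that maximum likelihood provides the coverage needed by best-of-$k$ sampling when the model class represents the data distribution. We assume no such class.

The closest results concern learning from demonstrations with a known reward class. Syed and Schapire [8] and Joshi et al. [9] match the demonstrator's *mean* reward, which is our case $C=1$. Joshi et al. also show that maximum likelihood can fail in this setting. Chakraborty and Ma [10] let the learner return $k$ responses and compare the best of them with *one* response of the demonstrator. Our benchmark is the demonstrator after improvement, such as its top $1/C$ fraction or its own best of $k$. This can exceed the mean by a factor of $C$, or nearly $k$. Wu et al. [11] study in-support generation for VC classes without contexts.

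The idea of tests that depend on a forecast and bet against it comes from defensive forecasting [12]. It is closely related to outcome indistinguishability [13] and its extension to generative models [14]. Serving many objectives with one predictor is the aim of omniprediction [15], and Hu and Vadhan [16] construct one simulator for a family of entropy notions. Our update solves a Nash welfare program in the style of Eisenberg and Gale [17], which is what produces the exact constant.

The proof for VC classes uses double sampling [18], leave-one-out prediction [19], and the two-martingale argument of Aden-Ali et al. [20]. The lower bound is a strong converse for a random code.

## 3 Background

Let $\mathcal S$ and $\mathcal A$ be finite sets of states and actions. Their sizes enter none of our bounds. The learner sees $n\ge2$ independent pairs $(s_t,a_t)$, with $s_t\sim\rho$ and $a_t\sim\beta(\cdot|s_t)$. Both $\rho$ and $\beta$ are unknown and arbitrary.

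A *generator* $q$ assigns an action distribution to every state, and $q[g]$ denotes the mean of $g(s,a)$ under $\rho\times q$. The letter $c$ denotes absolute constants. We write $\mathrm{kl}(x\|y)$ for the Bernoulli relative entropy. Let $\mathrm{kl}_+(x\|y)$ equal $\mathrm{kl}(x\|y)$ when $x>y$, and zero otherwise.

A *score* is a function $f:\mathcal S\times\mathcal A\to[0,1]$. Rewards, critics and discriminators are all scores. An *objective* is a pair $o=(f,\phi)$, where the regularizer $\phi:[0,\infty)\to[0,\infty)$ is continuous and convex with $\phi(1)=0$. We identify $f$ with $(f,0)$. For a cap $C\ge1$, define

$$
V_C(o,q;s)=\max\Big\{\sum_a q(a|s)\big[w(a)f(s,a)-\phi(w(a))\big]\ :\ 0\le w\le C,\ \sum_a q(a|s)w(a)=1\Big\}. \tag{1}
$$

Let $V_C(o,q)\in[0,1]$ be its average over $s\sim\rho$.

The maximizer in (1) gives a policy $\pi=wq$. For $C>1$ it also gives an auxiliary generator $\pi_{\rm aux}=(Cq-\pi)/(C-1)$, and

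$$
q=\tfrac1C\,\pi+\big(1-\tfrac1C\big)\pi_{\rm aux}.
$$

The target in [1] is thus $V_2(f,\beta)$. The choice $\phi(w)=\alpha(w\ln w-w+1)$ adds a KL penalty.

## 4 Replacing the Behavior Policy by a Generator

Section 4.1 states the guarantees for general objectives. Section 4.2 applies them to offline RL, and Section 4.3 describes the learner. The proofs are in Appendix A.

### 4.1 In-support optimization from one action per state

An example shows the difficulty. Take $\mathcal A=\{0,1\}$, $f(s,a)=a$, and $\rho$ uniform on a huge set. Let $\beta$ flip a fair coin at every visit, so that $V_2(f,\beta)=1$. Let $\beta'$ be deterministic, with its action at each state chosen by a coin flipped in advance. Then $V_2(f,\beta')\approx1/2$.

Until a state repeats, the two datasets have the same law, so the target value cannot be estimated. Moreover, by Hoeffding's inequality, $\beta'$ passes for $\beta$ against any fixed finite set of discriminators. An ordinary GAN solution can therefore lose half the value.

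The target can nevertheless always be matched. Put $\psi(x)=\arcsin\sqrt x$.

**Theorem 1.** *Let $\mathcal O$ be a finite set of objectives with a positive prior $p$, and set*

$$
\kappa_o=\frac{\ln(1/p(o))+3\ln n+1}{n}.
$$

*For all $\rho$ and $\beta$, the generator $G$ returned by Algorithm 1 has the following properties.*

*(a) For every $o\in\mathcal O$ and $C\ge1$,*

$$
\mathrm{kl}_+\Big(\frac{V_C(o,\beta)}{C}-\frac{1+\kappa_o}{n}\ \Big\|\ \frac{\mathbb E\,V_C(o,G)}{C}\Big)\le\kappa_o .
$$

*(b) If a score $D\in\mathcal O$ has $\beta[D]=1$, then $\mathbb E\,G[1-D]\le\kappa_D$.*

*(c) With probability at least $1-\delta$, simultaneously for all $o\in\mathcal O$ and $C\ge1$,*

$$
\psi\big(V_C(o,\beta)/C\big)\le\psi\big(V_C(o,G)/C\big)+\Delta, \tag{2}
$$

*where $\Delta=c\sqrt{\ln(n/(p(o)\delta))/n}$.*

Inequality (2) has three consequences.

**Value.** For every cap,

$$
V_C(o,\beta)-V_C(o,G)\le2\Delta\sqrt{C\,V_C(o,\beta)}\le 2\Delta\sqrt C. \tag{3}
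$$

At $C=1$, this shows that $G$ fools a discriminator $D$ to accuracy $2\Delta$ whenever $D$ and $1-D$ are both in the class.

**Support.** If $1-g$ is a score in the class, then every policy $\pi\le CG$ satisfies

$$
\pi[g]\le2C\big(\beta[g]+\Delta^2\big). \tag{4}
$$

When $g$ indicates the pairs outside the data support, the right side is $2C\Delta^2$. The policy may be chosen in any way, including by maximizing an erroneous critic.

**Best of $k$.** Let $\mathrm{Best}_k(f,q)$ be the expected largest score among $k$ independent draws from $q$ at a random state. For every $k$,

$$
\mathrm{Best}_k(f,G)\ge\mathrm{Best}_k(f,\beta)-2\Delta\sqrt k. \tag{5}
$$

The reward, the cap and $k$ can all be selected after $G$ has been trained.

Covering the class on the data does not by itself extend Theorem 1 to VC classes. Two scores can agree on every logged action and disagree on the actions that the generator produces. The next theorem handles this by constraining the generator jointly across states.

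**Theorem 2.** *Let $\mathcal F$ be a class of scores. Suppose that the sets $\{f>b\}$, for $f\in\mathcal F$ and $b\in[0,1]$, cut at most $N$ subsets out of any $n$ pairs. There is a learner with the following guarantee. For all $\rho$, $\beta$, $f\in\mathcal F$ and $\delta\in(0,1)$, with probability at least $1-\delta$, inequality (2) holds for $o=f$ and all $C\ge1$, with*

$$
\Delta=c\sqrt{\ln(Nn/\delta)/n}.
$$

The learner is not told $f$. If the sets have VC dimension $d$, then $N\le(n+1)^d$, so (3)–(5) hold with $\Delta^2=\tilde O(d/n)$.

### 4.2 Update rules for offline reinforcement learning

Consider an MDP with horizon $H$, rewards in $[0,1]$, mean rewards $r_h$ and unknown transitions $P_h$. Write $J(\pi)$ for the expected return and $d_h^\pi$ for the state distribution at step $h$. At each step we have $2n$ transitions with $(s,a)\sim\rho_h\times\beta_h$. All transitions are independent.

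We make two assumptions.

- *Completeness.* We have finite classes of scores $\mathcal Q_h$, with $\mathcal Q_{H+1}=\{0\}$. For every $Q\in\mathcal Q_{h+1}$ and policy $\pi$, the backup $r_h+P_hQ(\cdot,\pi)$ is within $n^{-1/2}$ of a member of $\mathcal Q_h$ in sup norm.
- *State coverage.* Every policy satisfies $d_h^\pi\le B\rho_h$. Actions need not be covered.

Fix nonempty finite classes $\mathcal W_h$ of state weights $\mathcal S\to[0,B]$ and $\mathcal D_h$ of subsets of $\mathcal S\times\mathcal A$. Train $G_h$ on half of the data for step $h$, using a uniform prior on the scores

$$
\omega Q/B,\qquad 1-(Q-Q')^2,\qquad \mathbf 1_D
\qquad(\omega\in\mathcal W_h;\ Q,Q'\in\mathcal Q_h;\ D\in\mathcal D_h).
$$

On the other half, start from $\hat V_{H+1}=0$ and compute

$$
\hat Q_h\in\arg\min_{Q\in\mathcal Q_h}\sum\big(Q(s,a)-r-\hat V_{h+1}(s')\big)^2,
\qquad
\hat V_h(s)=V_C(\hat Q_h,G_h;s).
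$$

Let $\hat\pi_h\le CG_h$ attain $\hat V_h$.

**Theorem 3.** *Let $L=\ln\big(nH\max_h|\mathcal Q_h||\mathcal W_h||\mathcal D_h|/\delta\big)$. With probability at least $1-\delta$, both of the following hold.*

*(a) Every policy with $\pi_h\le C\beta_h$ and $d_h^\pi/\rho_h\in\mathcal W_h$ for all $h$ satisfies*

$$
J(\pi)-J(\hat\pi)\le cH\sqrt{BCL/n}.
$$

*(b) If $D_h\in\mathcal D_h$ contains the support of $\rho_h\times\beta_h$ for each $h$, then an episode of $\hat\pi$ leaves these sets with probability at most $cHBCL/n$.*

For contextual bandits, $B=1$ and $\mathcal W_1=\{1\}$, so part (a) needs only a realizable reward. For longer horizons, state coverage is a real restriction, since a cap on actions does not prevent state shift from compounding.

### 4.3 Algorithm summary

For $u\in(0,1]$, define

$$
U_{o,u}(s,q)=u\,V_{1/u}(o,q;s),
\qquad
T_\tau(s,a)=u\Big\{\tau+\max_{0\le w\le1/u}\big[w(f(s,a)-\tau)-\phi(w)\big]\Big\}.
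$$

A *test* for $(o,u)$ is a function that, at each state, is a convex combination of the functions $T_\tau$ with $\tau\in[0,1]$. When $\phi=0$, we have $T_\tau=u\tau+(f-\tau)_+$. Such a test measures how far an action exceeds a state-dependent threshold.

The algorithm keeps one *bettor* for each triple $j=(o,u,\lambda)$, where

$$
u\in\mathcal U=\{\tfrac1n,\tfrac2n,\dots,1\},\qquad
\lambda\in\Lambda=\{\tfrac1n,\tfrac2n,\dots,n\}.
$$

Write $U_j=U_{o,u}$ and $\theta_j=e^\lambda-1$.

**Algorithm 1**

1. Give bettor $j$ the initial wealth $W_{1,j}=p(o)/n^3$.
2. For $t=1,\dots,n$:
   - At each state $s$, let $G_t(\cdot|s)$ maximize $\sum_jW_{t,j}\ln(1+\theta_jU_j(s,q))$ over action distributions $q$.
   - Choose tests $T_{t,j}$ such that, for all $(s,a)$,
$$
\sum_jW_{t,j}\frac{1+\theta_jT_{t,j}(s,a)}{1+\theta_jU_j(s,G_t)}\le\sum_jW_{t,j}.
$$
   - Read $(s_t,a_t)$ and set
$$
W_{t+1,j}=W_{t,j}\,\frac{1+\theta_jT_{t,j}(s_t,a_t)}{1+\theta_jU_j(s_t,G_t)}. \tag{6}
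$$
3. Return $G=\frac1n\sum_tG_t$.

Lemma 2 shows that the required tests exist. Ties are broken by a fixed rule. Each maximization is a concave program, and it has to be solved only at states that are queried.

## 5 Optimality

Two questions remain.

1. Could another learner use fewer samples?
2. Can in-support optimization be impossible for a class that an ordinary conditional GAN can learn to fool?

The proofs for this section are in Appendix B.

### 5.1 The exact sample complexity

Fix $C\ge1$. Both quantities below are worst cases over the state and action spaces and the given class. The learner knows the class and must succeed for all $\rho$ and $\beta$.

**Theorem 4.** *(a) Fix $0<v<v'\le1$. Let $n_M$ be the least sample size with which, given at most $M$ scores, one can learn a generator satisfying $\mathbb E\,V_C(f,G)\ge v$ for every score in the class with $V_C(f,\beta)\ge v'$. Then*

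$$
\lim_{M\to\infty}\frac{n_M}{\ln M}=\frac1{\mathrm{kl}(v'/C\,\|\,v/C)}.
$$

*(b) Fix $\varepsilon,\gamma>0$ with $\varepsilon+\gamma<1$. The learner is given one score $f$ and at most $M$ sets, one of which is the data support. Let $n'_M$ be the least sample size with which it can learn a policy that has expected score at least $V_C(f,\beta)-\varepsilon$ and expected off-support probability at most $\gamma$. As $M\to\infty$,*

$$
(1-\varepsilon-\gamma-o(1))\frac{C\ln M}{\gamma}\ \le\ n'_M\ \le\ (1+o(1))\frac{C\ln M}{\gamma}.
$$

Algorithm 1 attains both upper bounds. For example, suppose the better half of the data has value $1$. For small $\varepsilon$, reaching value $1-\varepsilon$ with two equally weighted generators takes about $2\ln M/\varepsilon^2$ samples. The lower bound in part (b) applies to every policy learner, whether or not it uses a generator.

### 5.2 Comparison with ordinary conditional GANs

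**Theorem 5.** *Let $\mathcal F$ be a class of $\{0,1\}$-valued scores. Suppose some learner uses $m\ge1$ samples and achieves*

$$
\mathbb E\max_{f\in\mathcal F}|G[f]-\beta[f]|<1/16
$$

*for all $\rho$ and $\beta$. Then, for any $C\ge1$ and $\varepsilon\in(0,1)$, there is a learner for which*

$$
|G[f]-\beta[f]|+\big(V_C(f,\beta)-V_C(f,G)\big)_+ \tag{7}
$$

*has expectation at most $\varepsilon$ for each $f\in\mathcal F$, using $\tilde O(Cm/\varepsilon^2)$ samples. With $\tilde O(C^3m^2/\varepsilon^4)$ samples, the maximum of (7) over $\mathcal F$ has expectation at most $\varepsilon$.*

The last guarantee includes fooling the class. The two learning problems are therefore polynomially equivalent.

## 6 Conclusions

Discriminators can replace a behavior model even when the goal is to improve on the data. A single generator supports capped, regularized and best-of-$k$ optimization, and its sample complexity is governed by the class of objectives alone.

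The results have three limits. They are statistical: the learners enumerate a class or a cover, and we do not analyze neural training. The support guarantee covers the sets in the discriminator class and does not imply $\pi\le C\beta$ pointwise. Finally, for VC classes we obtain the near-optimal rate for each score separately. We do not know whether that rate is attainable for all scores simultaneously.

# Appendices

## A Proofs for the theorems in Section 4

### A.1 Four lemmas

Write $\langle q,T\rangle_s=\sum_aq(a|s)T(s,a)$. Let $U_{o,u}(q)$ be the average of $U_{o,u}(s,q)$ over $\rho$.

**Lemma 1.** *Tests take values in $[0,1]$, and*

$$
U_{o,u}(s,q)=\min_{\tau\in[0,1]}\langle q,T_\tau\rangle_s.
$$

*In particular, $U_{o,u}$ is concave in $q$, and every test satisfies*

$$
\langle q,T\rangle_s\ge U_{o,u}(s,q)\quad\text{for all }q. \tag{8}
$$

*For $u'<u$, we also have $U_{o,u}-(u-u')\le U_{o,u'}\le U_{o,u}$.*

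*Proof.* Dualize the equality constraint in (1). The minimax theorem gives the formula with an infimum over $\tau\in\mathbb R$.

Let $h(z)=\max_{0\le w\le1/u}(wz-\phi(w))$. Then $z\le h(z)\le z_+/u$, so the convex function $h(z)-z$ is minimized at $0$. We have $T_\tau=u\{f+h(z)-z\}$ with $z=f-\tau$. Projecting $\tau$ onto $[0,1]$ therefore does not increase $T_\tau$. On that interval,

$$
0\le T_\tau\le u\tau+(f-\tau)_+\le1.
$$

For the last claim, put $C=1/u$ and $C'=1/u'$. The first inequality follows from $V_{C'}\ge V_C$ and $V_C\le1$. For the second, let $w$ be optimal for $C'$ and set $\alpha=(C-1)/(C'-1)$. The weight $\alpha w+1-\alpha$ is feasible for $C$. Since $\langle q,f\rangle_s\ge V_{C'}/C'$,

$$
V_C\ge\alpha V_{C'}+(1-\alpha)V_{C'}/C'=(C/C')V_{C'}.
$$

QED

**Lemma 2.** *Fix states $s_1,\dots,s_\ell$, possibly repeated, and weights $W_j\ge0$. Let $K$ be a nonempty compact convex set of generators. Suppose $q^*$ maximizes*

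$$
\sum_{i,j}W_j\ln(1+\theta_jU_j(s_i,q))
$$

*over $K$. Then there are tests $T_j$ such that, for every $q\in K$,*

$$
\frac1\ell\sum_{i,j}W_j\frac{1+\theta_j\langle q,T_j\rangle_{s_i}}{1+\theta_jU_j(s_i,q^*)}\le\sum_jW_j. \tag{9}
$$

*Proof.* For $q\in K$ and $\eta\in[0,1]$, concavity gives

$$
U_j(s,(1-\eta)q^*+\eta q)\ge(1-\eta)U_j(s,q^*)+\eta U_j(s,q).
$$

Substitute the right side into the maximized sum. The resulting function of $\eta$ is largest at $0$, so its derivative there is nonpositive. This is (9) with $U_j(s_i,q)$ in place of $\langle q,T_j\rangle_{s_i}$.

By Lemma 1, the $\max_q\min_T$ of the left side of (9) is thus at most $\sum_jW_j$. That expression is affine in each of $q$ and $T=(T_j)$, and both range over compact convex sets. The minimax theorem completes the proof. QED

With $\ell=1$, $K$ unrestricted and $q$ a point mass, Lemma 2 supplies the tests in Algorithm 1.

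We use the following elementary facts:

$$
\psi(1-x)=\tfrac\pi2-\psi(x),\qquad
|\psi(x)-\psi(y)|\le\tfrac\pi2\sqrt{|x-y|},
$$

$$
\mathrm{kl}(x\|y)\ge-2\ln\cos(\psi(x)-\psi(y))\ge(\psi(x)-\psi(y))^2.
$$

The middle expression in the last line is the Rényi divergence of order $1/2$. For $\lambda\ge0$, real $x$ and $y\ge0$, define

$$
\Gamma_\lambda(x,y)=\lambda x-\ln\big(1+(e^\lambda-1)y\big).
$$

This function is convex in $(x,y)$, nondecreasing in $x$ and nonincreasing in $y$. Bars will denote averages. For numbers $x_t,y_t\in[0,1]$ and $\theta=e^\lambda-1$, the bound $e^{\lambda x}\le1+\theta x$ and Jensen's inequality give

$$
\prod_{t=1}^m\frac{1+\theta x_t}{1+\theta y_t}\ge\exp\big(m\Gamma_\lambda(\bar x,\bar y)\big). \tag{10}
$$

**Lemma 3.** *Let $x,y\in[0,1]$ and $\kappa\ge0$. If $\Gamma_\lambda(x,y)\le\kappa$ for all $\lambda\in\Lambda$, then*

$$
\mathrm{kl}_+(x-\kappa/n\,\|\,y)\le\kappa+1/n
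\quad\text{and}\quad
\psi(x)\le\psi(y)+c\sqrt{\kappa+1/n}.
$$

*Proof.* We have $\mathrm{kl}_+(x\|y)=\sup_{\lambda\ge0}\Gamma_\lambda(x,y)$. As a function of $\lambda$, $\Gamma_\lambda(x,y)$ is concave, $1$-Lipschitz and zero at the origin. It is therefore at most $\kappa+1/n$ for $\lambda\le n$, and at most $\lambda\kappa/n$ for $\lambda>n$. This proves the first claim. The second follows from the facts about $\psi$. QED

**Lemma 4.** *Let $X_1,\dots,X_m\in[0,1]$ be adapted to a filtration, with conditional means $\nu_1,\dots,\nu_m$, where $n/2\le m\le n$. With probability at least $1-\delta$,*

$$
|\psi(\bar X)-\psi(\bar\nu)|\le c\sqrt{\ln(n/\delta)/n}.
$$

*Proof.* The product $\prod_t(1+\theta X_t)/(1+\theta\nu_t)$ has mean one. By (10), Markov's inequality and a union bound, with probability at least $1-\delta/2$,

$$
\Gamma_\lambda(\bar X,\bar\nu)\le\ln(2n^2/\delta)/m\quad\text{for all }\lambda\in\Lambda.
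$$

Apply Lemma 3, and repeat the argument for $1-X_t$. QED

### A.2 Proof for Theorem 1

A bettor whose objective is poorly served would become rich. The algorithm prevents this, because total wealth never increases.

*Proof.* Let $\bar T_j$ and $\bar U_j$ be the averages over $t$ of $T_{t,j}(s_t,a_t)$ and $U_j(s_t,G_t)$. Since $W_{n+1,j}\le1$, equations (6) and (10) give, on every sample,

$$
\Gamma_\lambda(\bar T_j,\bar U_j)\le\kappa_o-1/n. \tag{11}
$$

The functions $G_t$ and $T_{t,j}$ depend only on the first $t-1$ pairs. By (8), the conditional mean of $T_{t,j}(s_t,a_t)$ is at least $U_j(\beta)$. The conditional mean of $U_j(s_t,G_t)$ is $U_j(G_t)$. By concavity, these means average to at most $U_j(G)$.

**Part (a).** Take expectations in (11) and use the convexity of $\Gamma_\lambda$:

$$
\Gamma_\lambda\big(U_{o,u}(\beta),\,\mathbb E\,U_{o,u}(G)\big)\le\kappa_o-1/n. \tag{12}
$$

If $1/C<1/n$, the claim is trivial. Otherwise, round $1/C$ down to $u\in\mathcal U$ and apply Lemma 3 to (12). By Lemma 1, rounding lowers the first argument by at most $1/n$ and does not raise the second.

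**Part (b).** Put $u=1$ and $\lambda=n$ in (12). With $y=\mathbb E\,G[D]$, this gives

$$
y+e^{-n}\ge e^{-(\kappa_o-1/n)}\ge1-\kappa_o+1/n.
$$

Hence $1-y\le\kappa_o$.

**Part (c).** Apply Lemma 4 to both sequences for every bettor, each time with failure probability $\delta p(o)/(2n^3)$. Fix $(o,u)$, and note that $\bar U_j$ does not depend on $\lambda$. Inequality (11) remains true for every $\lambda$ if $\bar T_j$ is replaced by its minimum $\bar T$ over $\lambda$. Lemmas 3 and 4 then give

$$
\psi(U_{o,u}(\beta))\le\psi(\bar T)+O(\Delta)\le\psi(\bar U_j)+O(\Delta)\le\psi(U_{o,u}(G))+O(\Delta).
$$

Rounding $1/C$, or treating the case $C>n$, costs a further $O(n^{-1/2})$. Enlarging $c$ proves (2). QED

*Derivation of (3)–(5).* The inequality $\psi(x)\le\psi(y)+\Delta$ implies

$$
\sqrt x\le\sqrt y+\Delta,\qquad \sqrt{1-y}\le\sqrt{1-x}+\Delta.
$$

The first gives $x-y\le2\Delta\sqrt x$, which is (3). The second, applied to $1-g$ with cap $1$, gives $G[g]\le2\beta[g]+2\Delta^2$. This proves (4).

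For $\phi=0$, the optimal policy takes the top $u$ fraction of $q$. Hence

$$
U_{f,u}(s,q)=\int_0^1\min\{u,\ q(f>b\,|\,s)\}\,db. \tag{13}
$$

Inequality (5) for $k=1$ is (3). For $k\ge2$, consider the measure $k(k-1)(1-u)^{k-2}du$ on $[0,1]$. It integrates $\min\{u,z\}$ to $1-(1-z)^k$, so by (13) it integrates $U_{f,u}(q)$ to $\mathrm{Best}_k(f,q)$. Its mass is $k$ and its first moment is $1$. Integrate the bound $U_{f,u}(\beta)-U_{f,u}(G)\le2\Delta\sqrt u$ and apply Cauchy–Schwarz to obtain (5).

### A.3 Proof for Theorem 2

We run the bettors on a finite cover and constrain the generator so that the cover stays accurate on its actions. This gives a leave-one-out inequality for every fixed dataset. Two martingale arguments then turn it into a population guarantee.

*Proof.* We may assume $n\ge6$. Set

$$
m=\lfloor n/6\rfloor,\quad k=\lceil12\ln(N^2n)\rceil,\quad \gamma=k/m+1/n,\quad \kappa=\ln(Nn^3)/m.
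$$

Both $\gamma$ and $\kappa$ are $O(\ln(Nn)/n)$. Let $\mathcal E$ be the family of sets $\{f>b\}$.

**Step 1: a procedure for ordered data.** Take pairs $z_i=(s_i,a_i)$ for $i=1,\dots,r$, where $n/2<r\le n$. Let $Z$ consist of the last $m$ pairs. Choose one representative for each pattern that $\mathcal E$ induces on $Z$, and write $E^\circ$ for the representative of $E$. Divide unit wealth equally among the at most $Nn^3$ bettors $(\mathbf 1_{E^\circ},u,\lambda)$.

In round $t=1,\dots,m$, the *pool* consists of positions $t,\dots,r-m$. It has more than $m$ elements. Let $K_t$ be the set of generators satisfying

$$
\sum_{i\in\text{pool}}q(E^\circ\setminus E\,|\,s_i)\le k\qquad\text{for all }E\in\mathcal E. \tag{14}
$$

If this set is empty, let $K_t$ contain all generators.

Apply Lemma 2 to the pool states and $K_t$, obtaining a maximizer $q_t$ and tests $T_{t,j}$. Make these choices by a rule that depends only on $Z$, the current wealths and the *multiset* of pool states. Then update the wealths at $z_t$ by (6), with $q_t$ in place of $G_t$. The choices in round $t$ do not use $a_t$.

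**Step 2: random order.** Fix the $r$ pairs and order them uniformly at random. Let $\Omega$ be the event that any two sets in $\mathcal E$ that agree on $Z$ disagree at no more than $k$ positions.

There are at most $N^2$ disagreement patterns. A pattern with more than $k$ positions misses $Z$ with probability at most $(1-m/r)^k\le e^{-k/12}$. Thus $\Pr(\Omega^c)\le1/n$.

Let $\mathcal H_t$ be generated by $Z$, the pairs $z_1,\dots,z_{t-1}$, and the multiset of pairs in the current pool. These $\sigma$-fields increase with $t$, and $\Omega\in\mathcal H_1$. The quantities $W_t$, $q_t$ and $T_{t,j}$ are $\mathcal H_t$-measurable. Given $\mathcal H_t$, the pair $z_t$ is uniform in the pool.

On $\Omega$, the empirical conditional distribution of the pool's actions given their states satisfies (14). Substituting it for $q$ in (9) gives

$$
\mathbb E\Big[\sum_jW_{t+1,j}\,\Big|\,\mathcal H_t\Big]\le\sum_jW_{t,j}\qquad\text{on }\Omega.
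$$

Fix $E$, $u$ and $\lambda$. The bettor $j=(\mathbf 1_{E^\circ},u,\lambda)$ is determined by $Z$. Its final wealth is at most the total, so Jensen's inequality gives $\mathbb E[\ln W_{m+1,j}\mid\Omega]\le0$. By (10) and convexity,

$$
\Gamma_\lambda\big(\mathbb E[\bar T_j\mid\Omega],\ \mathbb E[\bar U_j\mid\Omega]\big)\le\kappa, \tag{15}
$$

where the averages are over the $m$ rounds.

**Step 3: from the cover to the class.** The test $T_{t,j}$ has the form $u\tau(s)+(1-\tau(s))\mathbf 1_{E^\circ}$. Replacing $E^\circ$ by $E$ gives a test $T_t^E$ for $(\mathbf 1_E,u)$. Define

$$
x_E=\mathbb E\,\frac1m\sum_tT_t^E(z_t),\qquad
y_E=\mathbb E\,\frac1m\sum_t\min\{u,q_t(E|s_t)\}.
$$

On $\Omega$, the values $T^E_t(z_t)$ and $T_{t,j}(z_t)$ differ in at most $k$ rounds. On the same event, (14) gives

$$
\mathbb E[q_t(E^\circ\setminus E|s_t)\mid\mathcal H_t]\le k/m.
$$

Conditioning on $\Omega$ changes the mean of a $[0,1]$-valued variable by at most $1/n$. Hence (15) implies

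$$
\Gamma_\lambda(x_E-\gamma,\ y_E+\gamma)\le\kappa. \tag{16}
$$

**Step 4: a leave-one-out inequality.** Let $Y$ be a multiset of $r-1$ pairs and let $s$ be a state. Order $Y$ uniformly at random and insert $s$ at a uniform position $t\le m$. Run the procedure until $q_t$ and its tests have been chosen. This needs no action at the inserted position.

Let $G_Y(\cdot|s)$ be the expectation of $q_t(\cdot|s)$. For the analysis, fix $f$, and let $T_Y^\lambda(s,a)$ be the expectation of $\int_0^1T_t^{\{f>b\}}(s,a)\,db$. This function takes values in $[0,1]$. By (8) and (13),

$$
\langle\beta,T_Y^\lambda\rangle_s\ge U_{f,u}(s,\beta). \tag{17}
$$

For any $z_1,\dots,z_r$, let $Y_i$ be the multiset obtained by omitting $z_i$, and put

$$
x_r^\lambda=\frac1r\sum_iT_{Y_i}^\lambda(z_i),\qquad
y_r=\frac1r\sum_iU_{f,u}(s_i,G_{Y_i}).
$$

Choosing $i$ uniformly and inserting $z_i$ as above produces a uniform ordering and an independent uniform $t$. Therefore $x_r^\lambda=\int_0^1x_{\{f>b\}}db$. By concavity, $y_r\ge\int_0^1y_{\{f>b\}}db$. Integrating (16) gives

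$$
\Gamma_\lambda(x_r^\lambda-\gamma,\ y_r+\gamma)\le\kappa. \tag{18}
$$

**Step 5: the learner.** Now let $z_1,\dots,z_n$ be the i.i.d. sample, and let $z_{<r}$ be the multiset of its first $r-1$ pairs. The learner returns the average $G$ of the generators $G_{z_{<r}}$ over $n/2<r\le n$. Bars below denote averages over this range.

Fix $u\in\mathcal U$, and let $\lambda^*$ minimize $\bar x^\lambda$ over $\Lambda$. Averaging (18) and applying Lemma 3 gives

$$
\psi(\bar x^{\lambda^*})\le\psi(\bar y)+O(\Delta). \tag{19}
$$

If a shifted argument falls outside $[0,1]$, then $\bar x^{\lambda^*}\le\bar y+\gamma$ and (19) holds directly.

Consider the variables

$$
X_r^\lambda=T^\lambda_{z_{<r}}(z_r),\qquad R_r=U_{f,u}(s_r,G_{z_{<r}}).
$$

In forward time, (17) shows that $X_r^\lambda$ has conditional mean at least $U_{f,u}(\beta)$. The conditional means of $R_r$ average to at most $U_{f,u}(G)$.

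For backward time, let $\mathcal B_r$ be generated by the multiset $\{z_1,\dots,z_r\}$ and the pairs $z_{r+1},\dots,z_n$. These $\sigma$-fields increase as $r$ decreases. Both $X_r^\lambda$ and $R_r$ are $\mathcal B_{r-1}$-measurable. By exchangeability, their means given $\mathcal B_r$ are $x_r^\lambda$ and $y_r$.

Apply Lemma 4 to both sequences in both directions, with a union bound over $(u,\lambda)$. With probability at least $1-\delta$, each term in the following list is at most the next one plus $O(\Delta)$:

$$
\psi(U_{f,u}(\beta)),\quad \psi(\bar X^{\lambda^*}),\quad \psi(\bar x^{\lambda^*}),\quad \psi(\bar y),\quad \psi(\bar R),\quad \psi(U_{f,u}(G)).
$$

Round $1/C$ as in Theorem 1 and enlarge $c$. QED

### A.4 Proof for Theorem 3

We use the standard least-squares bound for a finite class, which follows from Bernstein's inequality and a union bound. Suppose the responses lie in $[0,2]$, their regression function is $g$, and $\mathcal Q$ is a finite class of scores. With probability at least $1-\delta$, the least-squares fit to $n$ samples satisfies

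$$
\|\hat Q-g\|_2^2\le3\min_{Q\in\mathcal Q}\|Q-g\|_2^2+c\ln(2|\mathcal Q|/\delta)/n.
$$

*Proof.* Let $e_h=\hat Q_h-r_h-P_h\hat V_{h+1}$. The function $\hat V_{h+1}$ is independent of the regression sample at step $h$. Completeness and the bound above therefore give $\beta_h[e_h^2]\le cL/n$. With probability at least $1-\delta$, this inequality and Theorem 1(c) hold at every step, with $\Delta^2\le cL/n$.

By completeness, $e_h$ is within $n^{-1/2}$ of $\hat Q_h-Q'$ for some $Q'\in\mathcal Q_h$. Applying (4) to $(\hat Q_h-Q')^2$ gives $\hat\pi_h[e_h^2]\le cCL/n$. The same bound holds for $\pi_h$, because $\pi_h\le C\beta_h$. State coverage and Cauchy–Schwarz now give

$$
\mathbb E_\pi|e_h|+\mathbb E_{\hat\pi}|e_h|\le c\sqrt{BCL/n},
$$

where the expectations are over episodes. Telescoping along the episodes of both policies yields

$$
J(\pi)-J(\hat\pi)=\sum_h\Big\{\mathbb E_\pi\big[\hat Q_h(s_h,a_h)-\hat V_h(s_h)\big]-\mathbb E_\pi e_h+\mathbb E_{\hat\pi}e_h\Big\}.
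$$

It remains to bound the first term. Put $\omega=d_h^\pi/\rho_h$ and $f=\omega\hat Q_h/B$. Multiplying a score by a nonnegative function of the state multiplies its value at each state by the same factor. Thus $V_C(f,\beta_h)\le1/B$. By (3), the first term is at most

$$
B\big(V_C(f,\beta_h)-V_C(f,G_h)\big)\le2\Delta\sqrt{BC}.
$$

This proves (a). For (b), apply (4) to $g=1-\mathbf 1_{D_h}$, use state coverage, and sum over $h$. QED

## B Proofs for the theorems in Section 5

### B.1 Proof for Theorem 4

Both lower bounds use one construction. Fix a set $\mathcal A_1\subseteq\mathcal A$ of $k$ actions and an integer $1\le\ell<k$. For each $\ell$-element subset $E\subset\mathcal A_1$, fix an action distribution $b_E$. Let $b_0$ be the average of these distributions, and let $I>0$ be the average of $\mathrm{KL}(b_E\|b_0)$.

Take $\rho$ uniform on $M$ states. A *codebook* assigns an $\ell$-element set $E_{j,s}$ to every $j\le M$ and every state $s$. It defines behavior policies $\beta_j(\cdot|s)=b_{E_{j,s}}$ and scores $f_j(s,a)=\mathbf 1\{a\in E_{j,s}\}$.

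**Lemma 5.** *Fix $\eta\in(0,1)$ and let $n\le(1-\eta)\ln M/I$. There is a codebook for which every learner's output $q$ satisfies*

$$
\frac1M\sum_j\mathbb E_{\beta_j}\Big(q[f_j]-\frac\ell k\,q[\mathbf 1_{\mathcal A_1}]\Big)\le o(1)\qquad(M\to\infty).
$$

*Proof.* Draw the entries of the codebook independently and uniformly, and draw the true index $J$ uniformly. Let $\xi_j$ be the posterior probability of $J=j$ given the codebook and the data. At an independent test state $s$, the posterior mean of the learner's gain is at most $\max_{a\in\mathcal A_1}|Z_a|$, where

$$
Z_a=\sum_j\xi_j\big(f_j(s,a)-\ell/k\big).
$$

This bound does not depend on the learner. It suffices to show that its expectation tends to zero, since some codebook then does at least as well as the average.

The $n+1$ states are distinct with probability $1-o(1)$, so we condition on that event. The entries $E_{j,s}$ at the test state are then independent of $\xi$. Consequently,

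$$
\mathbb E\max_aZ_a^2\le k\,\mathbb E\sum_j\xi_j^2=k\,\mathbb E\,\xi_J.
$$

Let $L_j=\prod_t\beta_j(a_t|s_t)/b_0(a_t)$ and $\tau=M^{1-\eta/2}$. Write $\mathbb E_0$ for expectation when the actions are instead drawn independently from $b_0$. A change of measure gives

$$
\mathbb E\big[\xi_J\mathbf 1\{L_J\le\tau\}\big]
=\frac1M\sum_j\mathbb E_0\big[L_j\xi_j\mathbf 1\{L_j\le\tau\}\big]\le\frac\tau M.
$$

Finally, $\ln L_J$ is a sum of $n$ bounded i.i.d. variables with mean $I$. Chebyshev's inequality gives $\Pr(L_J>\tau)\to0$. Hence $\mathbb E\,\xi_J\to0$. QED

*Proof of Theorem 4(a).* Put $x=v'/C$ and $y=v/C$.

For the upper bound, use a uniform prior and $n=\lceil(1+\eta)\ln M/\mathrm{kl}(x\|y)\rceil$. Then

$$
\kappa_o\le\mathrm{kl}(x\|y)/(1+\eta)+o(1).
$$

If $V_C(f,\beta)\ge v'$ and $\mathbb E\,V_C(f,G)<v$, the left side of Theorem 1(a) would be at least $\mathrm{kl}(x\|y)-o(1)$. This is impossible for large $M$.

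For the lower bound, take $\mathcal A=\mathcal A_1$ and a rational $\ell/k<y$. Let $b_E$ spread mass $x$ uniformly over $E$ and mass $1-x$ uniformly over its complement. Then $I=\mathrm{kl}(x\|\ell/k)$ and $V_C(f_j,\beta_j)=v'$.

Suppose $n\le(1-\eta)\ln M/I$. By Lemma 5, every learner has some $j$ with

$$
\mathbb E\,V_C(f_j,G)\le C\,\mathbb E\,G[f_j]\le C\ell/k+o(1)<v.
$$

Let $\ell/k\uparrow y$ and $\eta\downarrow0$. QED

*Proof of Theorem 4(b).* For the upper bound, put prior mass $1/2$ on $f$ and divide the rest equally among the indicators of the given sets. Output the policy $\pi\le CG$ that attains $V_C(f,G)$. By Theorem 1(b), its expected off-support probability is at most

$$
C\,\frac{\ln(2M)+3\ln n+1}{n}.
$$

This is at most $\gamma$ for some $n=(1+o(1))C\ln M/\gamma$. Since $\kappa_f\to0$, Theorem 1(a) shows that the expected score is at least $V_C(f,\beta)-o(1)$.

For the lower bound, add an action $0$ outside $\mathcal A_1$. Let $f=\mathbf 1_{\mathcal A_1}$ and

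$$
b_E=(1-1/C)\delta_0+(1/C)\,\mathrm{Unif}(E).
$$

Give the learner the supports of the $M$ distributions $\rho\times\beta_j$. We have $V_C(f,\beta_j)=1$. With $z=1-\ell/k$,

$$
I=\frac1C\ln\frac1{1-z}\le\frac{z}{C(1-z)}.
$$

A policy $q$ is off support with probability at least $q[f]-q[f_j]$. Suppose its expected score is at least $1-\varepsilon$ for every $j$, and $n\le(1-\eta)\ln M/I$. By Lemma 5, its expected off-support probability is at least $z(1-\varepsilon)-o(1)$ for some $j$. This exceeds $\gamma$ when $z>\gamma/(1-\varepsilon)$ and $M$ is large. Let $z$ decrease to that value through rationals, and let $\eta\downarrow0$. QED

### B.2 Proof for Theorem 5

We show that a weak conditional GAN learner forces a VC bound, and then apply Theorem 2.

*Proof.* Fix an action $a_0$ and put $\tilde f(s,a)=f(s,a)-f(s,a_0)$. We claim that each of the families $\{\tilde f=1\}$ and $\{\tilde f=-1\}$ has VC dimension less than $2m$.

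Suppose the first family shatters $d=2m$ pairs $(s_i,a_i)$. The argument for the second is symmetric. For $\sigma\in\{0,1\}^d$, let $\mu_\sigma$ draw $i$ uniformly and return $(s_i,a_i)$ if $\sigma_i=1$, or $(s_i,a_0)$ otherwise. All these distributions have the same state marginal $\rho$.

Given $\sigma$ and $\sigma'$, choose $f$ so that $\tilde f(s_i,a_i)=1$ exactly when $\sigma_i>\sigma_i'$. Choose $f'$ in the same way for $\sigma_i<\sigma_i'$. Writing $\mathrm{Ham}$ for Hamming distance, we get

$$
(\mu_\sigma-\mu_{\sigma'})(f-f')\ge\mathrm{Ham}(\sigma,\sigma')/d.
$$

In the seminorm $\|\nu\|=\max_{f\in\mathcal F}|\nu(f)|$, the two distributions are therefore at least $\mathrm{Ham}(\sigma,\sigma')/(2d)$ apart.

Draw $\sigma$ uniformly, and let $\mu_{\hat\sigma}$ be a nearest member of the family to $\rho\times G$. The sample involves at most $m$ coordinates of $\sigma$, so $\mathbb E\,\mathrm{Ham}(\sigma,\hat\sigma)\ge d/4$. Hence

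$$
\mathbb E\|\rho\times G-\mu_\sigma\|\ge\tfrac12\mathbb E\|\mu_{\hat\sigma}-\mu_\sigma\|\ge\tfrac1{16}.
$$

This contradicts the hypothesis and proves the claim.

Apply Theorem 2 to the scores $(1\pm\tilde f)/2$. Their nontrivial superlevel sets belong to the two families or their complements. Sauer's lemma gives $\ln N=O(m\ln n)$.

Adding a function of the state to a score shifts $V_C(\cdot,G)$ and $V_C(\cdot,\beta)$ equally. Thus (7) is twice the sum of three positive value gaps for the new scores, two with cap $1$ and one with cap $C$. Integrating the tail bound in (3) shows that each gap has expectation $\tilde O(\sqrt{Cm/n})$. This proves the first claim of the theorem.

For the second, average $k$ generators $G^1,\dots,G^k$ trained on independent samples. By concavity, the value of the average is at least the average value. It remains to compare the average value with its expectation, uniformly over the new scores.

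Let $\zeta_i$ be independent random signs, and draw $(s_i,a_i)\sim\rho\times G^i$. By (13), symmetrization and Jensen's inequality, the expected largest shortfall is at most

$$
\frac{2C}{k}\,\mathbb E\max_E\sum_i\zeta_i\min\{1/C,G^i(E|s_i)\}
\le\frac{2C}{k}\,\mathbb E\max_E\sum_i\zeta_i\mathbf 1_E(s_i,a_i),
$$

where $E$ ranges over the superlevel sets. The displayed inequality uses Rademacher contraction and then Jensen's inequality. By Sauer's lemma and the maximal inequality for finitely many Rademacher sums, the right side is $\tilde O(C\sqrt{m/k})$. The same argument applies with cap $1$. Taking $k=\tilde O(C^2m/\varepsilon^2)$ runs of $\tilde O(Cm/\varepsilon^2)$ samples each completes the proof. QED
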